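\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}

\title{Optimal error growth in tracking a planar isotropic Gaussian target using speed-limited range sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracking guarantees for mobile range sensors usually suppose that the sensors keep up with the target. In this paper, the sensors have a speed limit, and the target follows a planar isotropic linear Gaussian model with $k\ge2$ integrators. For sensors in a bounded formation that may translate and rotate, the least mean square position error at time $T$, over all filters and feedback motions, is determined up to a factor $1+o(1)$. Its order is $T^{(2k-1)^2/(2k)}$ for every fixed number of sensors, including one, and among connected formations a straight line is asymptotically optimal. For three or more sensors without a formation constraint, the order is $T^{(2k-1)(2k-3)/(2k)}$, and an expanding regular polygon is asymptotically optimal within a factor smaller than two.
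\end{abstract}

\section{Introduction}

Mobility lets a sensor network choose the geometry from which it observes a target. For range sensors, the best geometries around a given target position are well understood (Mart\'inez and Bullo, 2006; Bishop et al., 2010; Zhao et al., 2013). Using them requires the network to stay with the target.

In this paper, we start from the tracking problem of Hu and Hu (2010). Their target is a double integrator whose acceleration comes from a linear Gaussian exogenous system. They propose a nonlinear filter and state that its error is bounded in mean square, assuming among other things that the measurement Jacobian is uniformly nondegenerate. To secure this assumption they use an equilateral-triangle formation of sensors with bounded speeds. The formation argument also assumes a bound on the speed of the target. A randomly disturbed Gaussian velocity has no such bound, and in the standard maneuvering models the target outruns the sensors.

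Speed limits have been treated by optimizing an error criterion over one step or a planning horizon (Zhou and Roumeliotis, 2008; see also Hu et al., 2025; States et al., 2026, for recent planners). Klein and Suri (2013) give worst-case pursuit bounds under a prescribed relative localization error. It is also known that a maneuver can make a target observable to one range sensor (Song, 1999). The usual limit on filtering accuracy is the posterior Cram\'er--Rao bound (Bobrovsky and Zakai, 1976; Tichavsk\'y et al., 1998). It averages the information matrix over the target's bearing, and can therefore stay bounded while the true error diverges. To our knowledge, the following question has not been answered: how small can the error be made when both the filter and the feedback motion are optimized?

The paper makes two contributions, both for planar isotropic targets with $k\ge2$ integrators. The first is a lower bound for every filter and every feedback motion, together with matching designs. For $k=2$, which includes the Singer model, the optimal mean square error has order $T^{9/4}$ in a bounded formation, and we find its asymptotic constant. It has order $T^{3/4}$ for three or more unconstrained sensors, and we find the constant within a factor $2^{3/4}$. Thus bounded error is impossible for these targets, whatever filter is used. The second contribution is the optimal coordination. A connected network should form a fully stretched line across the line of sight. For white acceleration, the line should also shuttle along its own axis at full speed, with a period that we compute.

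Section~\ref{formulation} gives the model and three preliminary lemmas. Section~\ref{filter} constructs the filters and proves the upper and lower bounds. Section~\ref{motion} optimizes the formation and its maneuver.

The following notation is used. The Euclidean norm is $|\cdot|$, and $z^\perp$ is $z$ rotated by $\pi/2$. We put $U(z)=z/|z|$, with $U(0)$ a fixed unit vector, and $\partial=d/dt$. The $L^m$ norm of a random variable is $\|\cdot\|_m$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. Constants $C$ do not depend on time. We write $Z_t\prec z_t$, or $Z_t=O_\prec(z_t)$, if $\|Z_t\|_m=O(t^\eta z_t)$ for all $m<\infty$ and $\eta>0$. For variables with polynomially bounded moments, events of superpolynomially small probability do not affect this relation.

\section{Problem formulation}\label{formulation}

Let the target position $x(t)\in\mathbb R^2$ satisfy
\begin{equation}\label{target}
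p(\partial)x=\sqrt q\,\dot W,\qquad p(\lambda)=\lambda^kp_0(\lambda),\qquad k\ge2 .
\end{equation}
Here $q>0$, $W$ is a standard planar Brownian motion, and $p_0$ is a real Hurwitz polynomial, possibly constant, with $p_0(0)=1$. Put $d=\deg p$. The initial state is deterministic.

\begin{rem}
For $d\ge3$, (\ref{target}) is an instance of the model of Hu and Hu (2010), with exogenous state $(\ddot x,\dots,x^{(d-1)})$. Examples are $p=\lambda^3$ and the model $p=\lambda^2(1+\lambda/\lambda_0)$, $\lambda_0>0$, of Singer (1970). The limiting case $p=\lambda^2$ is the white acceleration model.
\end{rem}

There are $N\ge1$ sensors, with positions $s_i$ and centroid $\bar s$. Their measurements and speeds satisfy
\begin{equation}\label{meas}
dy_i=r_i\,dt+\sigma\,dB_i,\qquad r_i=|x-s_i|,\qquad |\dot s_i|\le V,
\end{equation}
where $\sigma,V>0$. The processes $W,B_1,\dots,B_N$ are independent standard Brownian motions for a filtration $\cF_t$. The sensing range is unlimited, and all measurements are shared. We consider two kinds of network.

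In a \emph{formation}, $\bar s(0)=0$ and the configuration $(s_i-\bar s)_{i\le N}$ must stay in a given nonempty compact set $\mathcal S$ of centered configurations. The set is invariant under rotations, and the initial configuration may be chosen in it. Rigid shapes, connected networks with a fixed communication radius, and a single sensor are all formations. The \emph{aperture} is
\[
\cA=\max_{(z_i)\in\mathcal S,\ |w|=1}\ \sum_i(w\cdot z_i)^2 .
\]
In a \emph{free network}, the sensors start at the origin and only their speeds are constrained.

\begin{defn}
A strategy specifies $s_1,\dots,s_N$ and an estimate $\hat x$ as nonanticipative Borel functionals of $y$, with the constraints satisfied for every continuous path $y$. The closed loop is understood in the weak sense, and is unique in law by Girsanov's theorem. The optimal error $\cE(T)$ is the infimum of $E|x(T)-\hat x(T)|^2$ over all strategies.
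\end{defn}

Tracking in the sense of Hu and Hu (2010) requires $\sup_T\cE(T)<\infty$.

The impulse response of $1/p$ is $t^{k-1}/(k-1)!+O(1+t^{k-2})$. Standard linear system estimates give, for $t\ge1$ and each $m<\infty$,
\begin{equation}\label{mom}
\|x^{(j)}(t)\|_m\le Ct^{\max(k-j-1/2,\,0)}\quad(0\le j<d),\qquad
\|x^{(k-1)}(t)-\sqrt q\,W(t)\|_m\le C .
\end{equation}
Moreover, $|x(t)|^2/t^{2k-1}$ converges in law, with all moments, to an exponential variable of mean $2q/((2k-1)(k-1)!^2)$. With $\Gamma$ denoting Euler's function, define
\begin{equation}\label{Phi}
\gamma=1-\frac1{2k},\quad \beta=\frac1{\sin(\pi/2k)},\quad
\Phi(T,I)=\beta q\,\Gamma(1+\gamma)\left(\frac{2\,T^{2k-1}}{(2k-1)(k-1)!^2\,I}\right)^{\gamma}.
\end{equation}
Then
\begin{equation}\label{Phi2}
\beta q\,E\left(\frac{|x(T)|^2}{qI}\right)^{\gamma}\sim\Phi(T,I).
\end{equation}

The parameter $I$ will be the rate at which the network gains information on the bearing. Part of it comes from moving the centroid. For a $V$-Lipschitz function $a:\mathbb R\to\mathbb R$, let $\tilde a$ be its convolution with the two-sided kernel whose Fourier transform is $Nq/(Nq+\sigma^2|p(i\omega)|^2)$. This kernel has integral one, and it decays exponentially together with its derivatives up to order $2d-1$. Hence $a-\tilde a$ and $\tilde a^{(j)}$, $1\le j\le2d$, are bounded uniformly in $a$, and
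\begin{equation}\label{EL}
q^{-1}p(-\partial)p(\partial)\tilde a=N\sigma^{-2}(a-\tilde a).
\end{equation}
Define the \emph{maneuver information} $\cM$ by
\begin{equation}\label{Mdef}
\iota_a=\frac{(p(\partial)\tilde a)^2}{q}+\frac{N(a-\tilde a)^2}{\sigma^2},\qquad
\cM=\lim_{P\to\infty}\frac1P\sup_a\int_0^P\iota_a\,dt .
\end{equation}
The limit exists by subadditivity and is finite. It is positive, as a sinusoidal $a$ shows. It is evaluated in Section~\ref{motion}.

\begin{lem}\label{dual}
Put $Q(g)=\int[qg^2+\sigma^2N^{-1}(p(-\partial)g)^2]\,dt$. For every $V$-Lipschitz $a$ and $P\ge2$, there is a function $g$ with compact support in $(0,P)$ and $d$ bounded derivatives such that
\[
\int a\,p(-\partial)g=\int_0^P\iota_a+O(1),\qquad Q(g)=\int_0^P\iota_a+O(1),
\]
uniformly in $a$ and $P$.
\end{lem}

\begin{proof}
Take $g=\chi\,p(\partial)\tilde a/q$, where the smooth cutoff $\chi$ equals one on $[1,P-1]$ and has uniformly bounded derivatives. On that interval, $p(-\partial)g=N\sigma^{-2}(a-\tilde a)$ by (\ref{EL}). This gives the second formula. The first follows from
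$\int a\,p(-\partial)g=\int(a-\tilde a)p(-\partial)g+\int g\,p(\partial)\tilde a$.
\end{proof}

The next lemma is a truncated form of the classical Wiener filter for $k$ integrators.

\begin{lem}\label{kernel}
For each $\varepsilon>0$ there are smooth functions $K,G$ on $[0,\infty)$, supported in an interval $[0,L_0]$, such that
\[
K(0)=\beta,\qquad \|K\|^2+\|G\|^2\le\beta+\varepsilon,\qquad \|K\|^2+\|K^{(k)}\|^2\le\beta+\varepsilon,
\]
and, for $0<h\le T/L_0$,
\begin{equation}\label{repr}
x(T)=\frac1h\int_0^TK\Big(\frac{T-t}h\Big)x(t)\,dt+h^{k-1}\int_0^TG\Big(\frac{T-t}h\Big)\,dx^{(k-1)}(t).
\end{equation}
\end{lem}

\begin{proof}
Let $\mathsf B$ be the monic Hurwitz polynomial with $\mathsf B(\lambda)\mathsf B(-\lambda)=1+(-1)^k\lambda^{2k}$. Its coefficient of $\lambda^{k-1}$ is $\sum_{j=1}^k\sin((2j-1)\pi/2k)=\beta$. Let $G$ be the impulse response of $1/\mathsf B$, and put $K=-G^{(k)}$. Then $G^{(j)}(0)=0$ for $j<k-1$, $G^{(k-1)}(0)=1$, $K(0)=\beta$, and $K^{(k)}=(-1)^kG$. Integration by parts gives
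\[
f(0)=\int_0^\infty Kf+(-1)^k\int_0^\infty Gf^{(k)}
\]
for smooth $f$ with bounded derivatives. Taking $f=K$ shows that both sums of squares equal $\beta$. Now multiply $G$ by a smooth cutoff far from the origin, and redefine $K=-G^{(k)}$. The norms change arbitrarily little, and the same integration by parts gives (\ref{repr}).
\end{proof}

For the lower bound we use systems of the form
\begin{equation}\label{cg}
d\theta=(A_0+A_1\theta)\,dt+F\,dw,\qquad dy=(C_0+C_1\theta)\,dt+\sigma\,dB
\end{equation}
on a finite interval ending at $T$. The initial state is known, $F$ is constant, $(w,B)$ is a standard Brownian motion, and $A_j,C_j$ are bounded nonanticipative functionals of $y$. Such a system is well posed in law by Girsanov's theorem.

\begin{lem}\label{gauss}
\begin{enumerate}
\item[(a)] Given $y$, the state $\theta(T)$ is Gaussian. Its covariance is that of the Kalman--Bucy filter with the coefficients frozen along the observed path.
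\item[(b)] For these frozen coefficients, suppose that a shift of $(\dot w,\dot B)$ with squared $L^2$ norm $\mathcal Q$ leaves $y$ unchanged and adds $\varphi$ to a coordinate of $\theta(T)$. Then the conditional variance of that coordinate is at least $\varphi^2/\mathcal Q$.
\item[(c)] Adding an adapted process $\epsilon$ to $(\dot w,\dot B)$ changes the law of $(\theta,y)$ by at most $\sqrt\eta+\Pr(\int|\epsilon|^2dt\ge\eta)$ in total variation, for every $\eta>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is the conditionally Gaussian filtering theorem (Liptser and Shiryaev, 2001, Theorems 12.6 and 12.7). For (b), the error of the frozen Kalman filter is a Wiener integral of the noises. The shift changes it by $\varphi$, so the Cauchy--Schwarz inequality applies. For (c), stop when $\int|\epsilon|^2$ reaches $\eta$, and continue with (\ref{cg}). By Girsanov's theorem, the resulting law has relative entropy at most $\eta/2$ with respect to that of (\ref{cg}). Pinsker's inequality completes the proof.
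\end{proof}

\section{Filter design and error analysis}\label{filter}

In this section, we first build the filters and then compare them with all other strategies. At time $T$ we use the scales
\[
R=T^{k-1/2},\qquad b=\begin{cases}1&\text{for a formation,}\\T&\text{for a free network,}\end{cases}\qquad
\tau=(R/b)^{1/k},\qquad \delta=\tau^{k-1/2}.
\]
They describe the range, the size of the network, the memory of the filter, and the error. They satisfy
\begin{equation}\label{scales}
\tau\to\infty,\qquad \tau/T\to0,\qquad \tau(b\delta/R)^2=1 .
\end{equation}
Explicitly, $\delta=T^{k-1+1/(4k)}$ for a formation and $\delta=T^{k-2+3/(4k)}$ for a free network.

\subsection{Construction of the filters}

We will convert the ranges into a virtual measurement of $x$ whose bias is small whatever the current estimation error. The conversion rests on a local expansion.

\begin{lem}\label{local}
Fix $P>0$ and $v_0\in\mathbb R^2$, and put $X(t)=x(t)-tv_0$. Write $X(t+s)=\Pi(s)+\zeta(s)$, where $\Pi$ is the Taylor polynomial of degree $k-1$ at $s=0$. Then $\sup_{[0,P]}|\zeta|\prec1$. The event $|X(t)|\ge t^{k-1}$ has probability $1-O(1/t)$. On this event there is a random polynomial $\pi_t$ of degree less than $3k$ such that
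\begin{equation}\label{expand}
|X(t+s)-v|=\pi_t(s)+U(X(t))\cdot(\zeta(s)-v)+O_\prec(t^{-1/2}),
\end{equation}
uniformly for $s\in[0,P]$ and $v$ in a bounded set.
\end{lem}

\begin{proof}
The bound on $\zeta$ follows from (\ref{mom}). The probability bound holds because the density of $X(t)$ is $O(t^{1-2k})$.

Suppose $r=|X(t)|\ge t^{k-1}$. The segment from $\Pi(s)$ to $X(t+s)-v$ lies within $O_\prec(t^{k-3/2})$ of $X(t)$. By the inequality
\begin{equation}\label{U}
|U(z')-U(z)|\le2|z'-z|/|z|,
\end{equation}
formula (\ref{expand}) holds with $|\Pi(s)|$ in place of $\pi_t(s)$.

For complex $|s|\le t^{1/3}$, (\ref{mom}) gives $|\Pi(s)-\Pi(0)|\prec t^{k-7/6}$ uniformly. This is at most $r/4$ outside an event of superpolynomially small probability. Then $(\Pi_1^2+\Pi_2^2)^{1/2}$ is analytic and bounded by $2r$ in that disk. By Cauchy's estimate, its Taylor polynomial of degree $3k-1$ approximates it on $[0,P]$ within $Crt^{-k}\prec t^{-1/2}$.
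\end{proof}

\paragraph{Range estimates.}
Choose a polynomial $K_0$ with $\int_0^1K_0f=f(1)$ for all polynomials $f$ of degree less than $3k$, and set
\[
\hat r_i(t)=\int_0^1K_0(s)\,dy_i(t-1+s).
\]
By (\ref{mom}) and the speed limit,
\begin{equation}\label{range}
\hat r_i(t)-r_i(t)\prec t^{k-3/2}.
\end{equation}
If $s_i(t)=tv_0$, Lemma~\ref{local} improves this to $O_\prec(1)$ outside an event of probability $O(1/t)$. H\"older's inequality then gives $\|\hat r_i-r_i\|_2=O(t^{k-2+\eta})$ for every $\eta>0$. In both designs below, therefore, $\|\hat r_1(T)-r_1(T)\|_2=o(\delta)$.

\paragraph{Virtual measurement for a formation.}
Put $I=\cA/\sigma^2+\cM$, and take a configuration attaining $\cA$. In its principal axes, its coordinates $(\alpha_i,\alpha_i')$ satisfy
\[
\sum\alpha_i^2=\cA,\qquad \sum\alpha_i=\sum\alpha_i'=\sum\alpha_i\alpha_i'=0 .
\]
For large $P_0$, choose a $V$-Lipschitz $a_0$ with $\int_0^{P_0}\iota_{a_0}=\cM P_0+o(P_0)$, and take $g_0$ from Lemma~\ref{dual}. Let $c_j=\pm1$, $0\le j<2^{3k}$, be the coefficients of $\prod_{l=0}^{3k-1}(1-z^{2^l})$. Put $P=2^{3k}P_0$, and define $a,g$ on $[0,P]$ by
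\[
a(0)=0,\qquad \dot a(jP_0+s)=c_j\dot a_0(s),\qquad g(jP_0+s)=c_jg_0(s)\qquad(0\le s<P_0).
\]
The product has a zero of order $3k$ at $z=1$. Hence $a(P)=0$, and both $g$ and $p(-\partial)g$ are orthogonal to polynomials of degree less than $3k$. These are the Prouhet--Thue--Morse signs, used for a similar cancellation in radar by Pezeshki et al.\ (2008).

A \emph{look} in a unit direction $w$, starting at time $t$, is the motion
\[
s_i(t+s)=(\alpha_i+a(s))w+\alpha_i'w^\perp,\qquad 0\le s\le P .
\]
From its measurements we compute
\[
S=-\frac1J\sum_i\int_0^P\kappa_i(s)\,dy_i(t+s),\qquad
\kappa_i=\frac{\alpha_i}{\sigma^2}+\frac{p(-\partial)g}N,\qquad
J=\frac{P\cA}{\sigma^2}+\int a\,p(-\partial)g .
\]
Let $u=U(x(t))$ and substitute (\ref{expand}) with $v_0=0$. The polynomial cancels. Also, $\sum_i\int\kappa_is_i=Jw$ and $\int\zeta\,p(-\partial)g=\sqrt q\int g\,dW$. Thus, on the event $|x(t)|\ge t^{k-1}$,
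\begin{equation}\label{look}
S=u\cdot w+\nu+O_\prec(t^{-1/2}),\qquad
\nu=-\frac1J\Big(\sqrt q\int g\,u\cdot dW+\sigma\sum_i\int\kappa_i\,dB_i\Big).
\end{equation}
The variable $\nu$, defined by this formula on the whole probability space, is centered Gaussian and independent of $\cF_t$. Its variance is $\varsigma^2=(P\cA/\sigma^2+Q(g))/J^2$. By Lemma~\ref{dual}, $P\varsigma^2\to1/I$ as $P_0\to\infty$.

Clip $S$ to $[-\log t,\log t]$ and multiply by $\hat r_1(t)$. This \emph{output} of the look equals
\begin{equation}\label{output}
w\cdot x(t)+|x(t)|\nu+O_\prec(t^{k-1}).
\end{equation}
When $|x(t)|\ge t^{k-1}$, this follows from (\ref{range}) and (\ref{look}), since clipping then occurs with superpolynomially small probability. Otherwise, the output and both main terms are themselves $O_\prec(t^{k-1})$.

The network works in cycles of length $P_c=(M+1)P+P_1$. Here $M$ is a large integer, and $P_1$ is a fixed time sufficient for two rigid rotations. At $t_n=nP_c$ it selects a unit vector $w_n$, specified below. It makes one look in direction $w_n$ and $M$ looks in direction $w_n^\perp$. Let $z_n$ have the first output as its $w_n$ component and the mean of the other outputs as its $w_n^\perp$ component. By (\ref{output}) and (\ref{mom}),
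\begin{equation}\label{fix}
z_n=x(t_n)+|x(t_n)|(\nu_n'w_n+\nu_nw_n^\perp)+O_\prec(t_n^{k-1}).
\end{equation}
Here $\nu_n',\nu_n$ are independent centered Gaussian variables, independent of $\cF_{t_n}$, with variances $\varsigma^2$ and $\varsigma^2/M$. Set
\[
dz=z_n\,dt\quad\text{on }[t_{n+1},t_{n+2}),\qquad I'=\frac{M}{\varsigma^2P_c}.
\]
The delay contributes $O_\prec(t^{k-3/2})$, so the bias of $z$ near time $T$ is $o(\delta)$ in $L^2$. Moreover, $I'\to I$ as $P_0,M\to\infty$.

\paragraph{Virtual measurement for a free network.}
Let $N\ge3$ and $s_i(t)=Vt(\cos(2\pi i/N),\sin(2\pi i/N))$. The usual cancellation of squared ranges gives $\sum_is_ir_i^2=-NV^2t^2x$. Define
\begin{align}
dz&=-\frac1{NV^2t^2}\sum_is_i(2\hat r_i\,dy_i-\hat r_i^2\,dt)\notag\\
&=x\,dt+\frac1{NV^2t^2}\sum_is_i(r_i-\hat r_i)^2dt-\frac{2\sigma}{NV^2t^2}\sum_is_i\hat r_i\,dB_i .\label{polygon}
\end{align}
Outside an event of probability $O(1/t)$, the bias in (\ref{polygon}) is $O_\prec(1/t)$. To bound it on that event, use $\sum s_i=0$ to subtract $(r_1-\hat r_1)^2$ from each square. Since $|r_i-r_1|\le2Vt$, two range errors differ by $O_\prec(t)$. By (\ref{range}), the bias is then $O_\prec(t^{k-3/2})$. Its $L^2$ norm is therefore $O(t^{k-2+\eta})$ for every $\eta>0$, which is again $o(\delta)$ near $T$. For this design put $I'=NV^2T^2/(2\sigma^2)$.

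\paragraph{The filter.}
Take $K$ from Lemma~\ref{kernel} and a large number $L$. At time $T$, put $t_0=T-2L_0L\tau$, and let $\hat\tau$ be $(\hat r_1(t_0)^2/(qI'))^{1/(2k)}$ clipped to $[\tau/L,L\tau]$. The filter is
\begin{equation}\label{filt}
\check x(T)=\frac1{\hat\tau}\int_{t_0}^TK\Big(\frac{T-t}{\hat\tau}\Big)dz(t),\qquad
\hat x(T)=s_1(T)+\hat r_1(T)\,U(\check x(T)-s_1(T)).
\end{equation}
Estimates and outputs are set to zero during an initial interval, until these formulas are defined. A formation uses the direction $w_n=U(\check x(t_n))$.

\subsection{Error analysis}

We can now state the main result.

\begin{thm}\label{main}
Consider the planar target (\ref{target}) and the sensors (\ref{meas}), with all parameters fixed and $T\to\infty$.
\begin{enumerate}
\item[(i)] For every formation of $N\ge1$ sensors,
\[
\cE(T)\sim\Phi\big(T,\ \cA/\sigma^2+\cM\big).
\]
\item[(ii)] For every free network,
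\[
\cE(T)\ge(1-o(1))\,\Phi\big(T,\ NV^2T^2/\sigma^2\big).
\]
If $N\ge3$, then also $\cE(T)\le(2^\gamma+o(1))\,\Phi(T,NV^2T^2/\sigma^2)$.
\end{enumerate}
For each $\varepsilon>0$, each upper bound is attained within a factor $1+\varepsilon$ for all large $T$ by a single strategy.
\end{thm}

\begin{proof}[Proof of the upper bounds]
Use (\ref{filt}), and write $r_0=|x(t_0)|$ and $e=U(x(t_0))$. Apply (\ref{repr}) with $h=\hat\tau$, which is $\cF_{t_0}$-measurable. By (\ref{mom}) and integration by parts, replacing $dx^{(k-1)}$ with $\sqrt q\,dW$ costs $O(\tau^{k-1})=o(\delta)$ in $L^2$. The bias of $z$ also contributes $o(\delta)$. Thus
\begin{equation}\label{decomp}
x(T)-\check x(T)=Y_1-Y_2+o_{L^2}(\delta),\qquad
Y_1=\sqrt q\,\hat\tau^{k-1}\int_{t_0}^TG\Big(\frac{T-t}{\hat\tau}\Big)dW,
\end{equation}
where $Y_2$ is the smoothed noise of (\ref{fix}) or (\ref{polygon}). Burkholder's inequality gives
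\[
\|Y_1\|_4\le C\delta,\qquad \|Y_2\|_4\le CR/(b\sqrt\tau)=C\delta .
\]
These bounds hold for any adapted directions $w_n$. Since $\delta=o(R)$, they imply $w_n-U(x(t_n))\to0$ in probability.

By (\ref{mom}) and (\ref{scales}), $\sup_{[t_0,T]}|x-x(t_0)|/r_0\to0$ in probability. Also $|s_1(T)|/r_0\to0$. Expanding $U$ in (\ref{filt}) therefore gives
\[
x(T)-\hat x(T)=\big(e^\perp\cdot(Y_1-Y_2)\big)e^\perp+o_P(\delta).
\]
By (\ref{U}), $|x-\hat x|\le|r_1-\hat r_1|+2|x-\check x|$. Together with (\ref{decomp}) and the fourth moments, this gives uniform integrability of $|x(T)-\hat x(T)|^2/\delta^2$ as $T\to\infty$. It remains to compute the second moment of $e^\perp\cdot(Y_1-Y_2)$.

First, $E(e^\perp\cdot Y_1)^2=q\|G\|^2E\hat\tau^{2k-1}$. For a formation,
\[
Y_2=\sum_n\lambda_n|x(t_n)|(\nu_n'w_n+\nu_nw_n^\perp).
\]
There are $O(\tau)$ terms, all with $t_n\ge t_0$. The weights $\lambda_n=O(1/\tau)$ are $\cF_{t_0}$-measurable and satisfy $\sum\lambda_n^2=(P_c\|K\|^2+o(1))/\hat\tau$. The terms are martingale differences, and $w_n-e\to0$ in probability uniformly in the index $n$. Hence
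\begin{equation}\label{Y2}
E(e^\perp\cdot Y_2)^2=\|K\|^2E\frac{r_0^2}{I'\hat\tau}+o(\delta^2).
\end{equation}
A look is correlated with $e^\perp\cdot Y_1$ only through $u\cdot dW$ in (\ref{look}), and $u\cdot e^\perp\to0$ in probability. Each term thus contributes $o(\tau^{k-2}R)$ to the cross moment. Their sum is $o(\tau^{k-1}R)=o(\delta^2)$.

For the polygon, $\sum s_is_i^{\mathsf T}$ is $NV^2t^2/2$ times the identity. So (\ref{Y2}) follows from (\ref{polygon}) and It\^o's isometry, and the cross moment is zero.

Put $\vartheta=\tau^{-1}(r_0^2/(qI'))^{1/(2k)}$, and let $\vartheta_L$ be $\vartheta$ clipped to $[1/L,L]$. In both cases we have shown that
\[
\delta^{-2}E|x(T)-\hat x(T)|^2
=qE\big[\|G\|^2\vartheta_L^{2k-1}+\|K\|^2\vartheta^{2k}/\vartheta_L\big]+o(1).
\]
The variable $\vartheta$ converges in law with all moments. The integrand is at most $C(1+\vartheta^{2k})$, uniformly in $L\ge1$, and tends to $(\|G\|^2+\|K\|^2)\vartheta^{2k-1}$ as $L\to\infty$. By Lemma~\ref{kernel} and (\ref{Phi2}), the limiting ratio of the error to $\Phi(T,I')$ can be made smaller than any number above one. For a formation, let $I'\to I$. For the polygon, use $\Phi(T,I')=2^\gamma\Phi(T,NV^2T^2/\sigma^2)$.
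\end{proof}

\begin{proof}[Proof of the lower bounds]
In the manner of Le Cam's local asymptotic method, we compare the closed loop on a final time window with a system of the form (\ref{cg}). All estimates are uniform over strategies. Let $I$ be $\cA/\sigma^2+\cM$ in case (i) and $NV^2T^2/\sigma^2$ in case (ii). Fix $L$, put $t_0=T-L\tau$, and reveal $\cF_{t_0}$ to the estimator.

\emph{Step 1: the equation for the range.}
For a formation, let $c$ solve $(1+\partial)^dc=\bar s$ with zero initial state. Then $c-\bar s$ and $c^{(j)}$, $1\le j\le d$, are bounded. For a free network, let $c=0$. Put
\[
v_i=s_i-c,\qquad f=p(\partial)c,\qquad X=x-c,\qquad r=|X|,\qquad u=U(X).
\]
Thus $|v_i|\le Cb$ and $|f|\le C$. Write $r_0=r(t_0)$, $e=u(t_0)$, $\bar x(t)=E[x(t)\mid\cF_{t_0}]$ and $\bar X=\bar x-c$. Since $c=O(T)=o(R)$, the ratio $r_0/R$ has the same positive limit in law as $|x(T)|/R$. Define
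\[
\Lambda=\sup_{[t_0,T]}\Big(|X-X(t_0)|+|\bar X-X(t_0)|+\max_i|v_i|\Big).
\]
By (\ref{mom}), $E\Lambda\le C(\tau R/T+b)=o(R)$. Hence $\Lambda/r_0\to0$ in probability.

By L\'evy's characterization, $W_1=\int_{t_0}^\cdot u\cdot dW$, $W_2=\int_{t_0}^\cdot u^\perp\cdot dW$ and the increments of the $B_i$ are independent Brownian motions. While $r>0$, repeated differentiation of $|X|$ gives
\begin{equation}\label{polar}
p(\partial)r=\sqrt q\,\dot W_1-u\cdot f+\Delta .
\end{equation}
There is no It\^o correction, because $r^{(d-1)}$ is affine in $X^{(d-1)}$ and the lower derivatives of $X$ have finite variation. The remainder is bounded by a finite sum of terms
\[
Cr^{1-m}\prod_{l=1}^m|X^{(j_l)}|,\qquad m\ge2,\quad 1\le j_l<d,\quad \sum_lj_l\ge k .
\]
By (\ref{mom}), $\|X^{(j)}\|_{2m}\le CRT^{-\min(j,k-1/2)}$. For each term, $\sum_l\min(j_l,k-1/2)\ge k$. On the event $\inf_{[t_0,T]}r\ge\eta R$, the $L^2$ norm of $\Delta(t)$ is therefore at most $C_\eta RT^{-k}=C_\eta T^{-1/2}$. For small $\eta$ this event has limiting probability close to one, so
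\begin{equation}\label{Delta}
\int_{t_0}^T\Delta^2dt=O_P(\tau/T)=o_P(1).
\end{equation}

\emph{Step 2: the Gaussian comparison.}
Let $\xi$ solve $p(\partial)\xi=\sqrt q\,\dot W_2$ with zero state at $t_0$. Since $\sup_{[t_0,T]}\|u-e\|_2\to0$, It\^o's isometry gives, uniformly on the window,
\begin{equation}\label{xi}
\|x-\bar x\|_2\le C\delta,\qquad \|e^\perp\cdot(x-\bar x)-\xi\|_2=o(\delta).
\end{equation}
If $\Lambda\le r_0/4$, the derivative of $U$ equals $e^\perp(e^\perp)^{\mathsf T}/r_0+O(\Lambda/r_0^2)$ within distance $2\Lambda$ of $X(t_0)$. Put $D(z,v)=|z-v|-|z|$, whose gradient in $z$ is $U(z-v)-U(z)$. Integrating along the segment from $\bar X$ to $X$ yields
\[
u=U(\bar X)+\frac{\xi e^\perp}{r_0}+O(\rho),\qquad
D(X,v_i)=D(\bar X,v_i)-\frac{(e^\perp\cdot v_i)\xi}{r_0}+O(b\rho),
\]
where
\[
\rho=\frac{\Lambda|x-\bar x|}{r_0^2}+\frac{|e^\perp\cdot(x-\bar x)-\xi|}{r_0}.
\]
By (\ref{xi}) and (\ref{scales}), $\int b^2\rho^2dt=o_P(\tau b^2\delta^2/R^2)=o_P(1)$. Since $r_i=r+D(X,v_i)$, equations (\ref{polar}) and (\ref{Delta}) give
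\begin{equation}\label{ideal}
\begin{aligned}
p(\partial)\xi&=\sqrt q\,\dot W_2,\\
p(\partial)r&=-U(\bar X)\cdot f-(e^\perp\cdot f)\xi/r_0+\sqrt q\,\dot W_1+\epsilon_0,\\
\dot y_i&=r+D(\bar X,v_i)-(e^\perp\cdot v_i)\xi/r_0+\sigma\dot B_i+\epsilon_i,
\end{aligned}
\end{equation}
with $\sum_{i=0}^N\int\epsilon_i^2dt=o_P(1)$.

Call (\ref{ideal}) with all $\epsilon_i=0$ the comparison system. Given $\cF_{t_0}$, it has the form (\ref{cg}), since its coefficients are bounded nonanticipative functionals of $y$. Apply Lemma~\ref{gauss}(c) conditionally, stopping also if $r$ falls to $r_0/2$, an event of vanishing probability. The expected total variation distance between the true and comparison laws of $(\xi,r,y)$ tends to zero.

\emph{Step 3: the conditional variance.}
Take $K$ from Lemma~\ref{kernel}. Put
\[
\tau_*=\Big(\frac{r_0^2}{qI}\Big)^{1/(2k)},\qquad \Omega_L=\{\tau/L\le\tau_*\le L\tau/L_0\},
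\]
and work on $\Omega_L\in\cF_{t_0}$. Freeze an observation path of the comparison system. The sensor paths are now fixed, so the shift in Lemma~\ref{gauss}(b) may depend on their future.

Let $\phi(t)=K((T-t)/\tau_*)$. For a free network put $\psi=0$. For a formation put $a=e^\perp\cdot\bar s$, extended by constants outside $[0,T]$, and
\[
\psi=(\tilde a-e^\perp\cdot c)\,\phi/r_0 .
\]
Both $\phi$ and $\psi$ have zero state at $t_0$. The noise shift that adds $(\phi,\psi)$ to $(\xi,r)$ and preserves $y$ has squared norm
\[
\mathcal Q=\int_{t_0}^T\Big[\frac{(p(\partial)\phi)^2}q
+\frac1q\Big(p(\partial)\psi+\frac{(e^\perp\cdot f)\phi}{r_0}\Big)^2
+\frac1{\sigma^2}\sum_i\Big(\psi-\frac{(e^\perp\cdot v_i)\phi}{r_0}\Big)^2\Big]dt .
\]
The first term contributes $q^{-1}\tau_*^{1-2k}(\|K^{(k)}\|^2+o(1))$. For a free network, $f=0$ and $|v_i|\le VT$, so the other terms contribute at most $Ir_0^{-2}\int\phi^2$.

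For a formation, $\tilde a-e^\perp\cdot c$ and its first $d$ derivatives are bounded. Leibniz's rule and the definition of $\cA$ give
\begin{gather*}
r_0\,p(\partial)\psi+(e^\perp\cdot f)\phi=\phi\,p(\partial)\tilde a+O(1/\tau),\\
\sum_i\big(r_0\psi-(e^\perp\cdot v_i)\phi\big)^2
=\phi^2\sum_i(\tilde a-e^\perp\cdot s_i)^2\le\phi^2\big(N(a-\tilde a)^2+\cA\big).
\end{gather*}
The other terms thus contribute at most $r_0^{-2}[\int\phi^2(\iota_a+\cA/\sigma^2)+O(1)]$. Divide the window into intervals of length about $\sqrt\tau$. On each of them $\phi$ varies by $o(1)$, so (\ref{Mdef}) gives $\int\phi^2\iota_a\le\cM\int\phi^2+o(\tau)$.

Since $I\tau_*/r_0^2=q^{-1}\tau_*^{1-2k}$, in both cases
\[
\mathcal Q\le q^{-1}\tau_*^{1-2k}\big(\|K^{(k)}\|^2+\|K\|^2+o(1)\big).
\]
Also $\phi(T)=\beta$. By Lemma~\ref{gauss}(a),(b), on $\Omega_L$ and for large $T$, the variable $\xi(T)$ is conditionally Gaussian with variance at least
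\[
\mathsf v=\frac{\beta^2}{\beta+2\varepsilon}\,q\,\tau_*^{2k-1}.
\]

\emph{Step 4: return to the true system.}
The variable $\hat\xi=e^\perp\cdot(\hat x(T)-\bar x(T))$ is a function of $\cF_{t_0}$ and $y$. By (\ref{xi}),
\[
|x(T)-\hat x(T)|\ge|\xi(T)-\hat\xi|-o_P(\delta).
\]
The loss $\min(z^2,L)$ is bounded and Lipschitz. By Step 2, its expectation at $z=(\xi(T)-\hat\xi)/\delta$ may be computed in the comparison system, up to $o(1)$. For a Gaussian variable, the expected loss is minimized by estimating with the mean, and it increases with the variance. With $Z$ an independent standard normal variable, we obtain
\[
\delta^{-2}E|x(T)-\hat x(T)|^2\ge E\big[\mathbf 1_{\Omega_L}\min(\mathsf vZ^2/\delta^2,L)\big]-o(1).
\]
The ratio $\tau_*/\tau$ has a limit law on $(0,\infty)$ that depends neither on $L$ nor on the strategy. Let $T\to\infty$, then $L\to\infty$, and finally $\varepsilon\to0$. Monotone convergence and (\ref{Phi2}) give $\cE(T)\ge(1-o(1))\Phi(T,I)$.
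\end{proof}

\begin{rem}
The lower bound in (ii) uses only the distance that the sensors can reach. If $|s_i(t)|\le\varrho(T)$ on $[0,T]$, where $1\le\varrho(T)=o(T^{k-1/2})$, the same proof with $b=\varrho(T)$ gives
\[
\cE(T)\ge(1-o(1))\,\Phi(T,N\varrho(T)^2/\sigma^2)\to\infty .
\]
Thus even a speed limit growing as $o(t^{k-3/2})$ rules out bounded mean square error.
\end{rem}

\section{Optimal coordination of sensors}\label{motion}

By Theorem~\ref{main}(i), the shape of a formation and the motion of its centroid can be optimized separately. In this section we evaluate the two terms. A network is \emph{connected} if its links of length at most $r_c$ form a connected graph. Put
\[
H(\omega)=\frac{|p(i\omega)|^2/\omega^2}{q+\sigma^2|p(i\omega)|^2/N},\qquad H_*=\max_{\omega>0}H(\omega),
\]
and
\[
m_*=\max_{\eta>0}\frac{\sinh\eta-\sin\eta}{\eta(\cosh\eta+\cos\eta)} .
\]
Let $\eta_*$ be a maximizer. Numerically, $m_*\approx0.4172$ and $\eta_*\approx2.254$.

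\begin{prop}\label{opt}
\begin{enumerate}
\item[(a)] For connected networks, $\cA=r_c^2N(N^2-1)/12$. It is attained by a straight line with spacing $r_c$.
\item[(b)] For every target (\ref{target}), $8\pi^{-2}V^2H_*\le\cM\le V^2H_*$.
\item[(c)] For $p=\lambda^2$, $\cM=m_*V^2\sqrt N/(\sigma\sqrt q)$. It is attained by moving at speed $V$ and reversing every $\sqrt2\,\eta_*(\sigma^2/(Nq))^{1/4}$ time units.
\end{enumerate}
\end{prop}

The factor in (a) is familiar from uniform linear arrays (Van Trees, 2002). The proof of (c) reduces to a second-order variational problem of the kind for which Leizarowitz and Mizel (1989) found periodic optimizers.

\begin{proof}
(a) Project the sensors on any axis, and order the projections as $\alpha_1\le\dots\le\alpha_N$. Connectivity forces $\alpha_{i+1}-\alpha_i\le r_c$. Hence
\[
\sum_i(\alpha_i-\bar\alpha)^2=\frac1N\sum_{i<j}(\alpha_j-\alpha_i)^2
\le\frac{r_c^2}N\sum_{i<j}(j-i)^2=\frac{r_c^2N(N^2-1)}{12},
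\]
with equality for the stretched line.

(b) Let $\dot a$ alternate between $V$ and $-V$ every $h$ time units, and put $\omega_j=j\pi/h$. By Parseval's identity, the time average of $\iota_a$ is
\begin{equation}\label{square}
\mathsf F(h)=\frac{8V^2}{\pi^2}\sum_{j=1,3,5,\dots}\frac{H(\omega_j)}{j^2}.
\end{equation}
Choosing $\omega_1$ to maximize $H$ gives the lower bound. For any $V$-Lipschitz $a$ and the corresponding $g$ of Lemma~\ref{dual}, one integration by parts, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\Big(\int a\,p(-\partial)g\Big)^2\le V^2PH_*\,Q(g).
\]
Therefore $\int_0^P\iota_a=2\int a\,p(-\partial)g-Q(g)+O(1)\le V^2PH_*+O(1)$.

(c) For $p=\lambda^2$, the same identity gives
\begin{equation}\label{laps}
\int_0^P\iota_a\le\int_0^P\Big(2V|\dot g|-qg^2-\frac{\sigma^2}N\ddot g^2\Big)dt+O(1).
\end{equation}
The integrand is nonpositive where $\dot g=0$. Consider a component of $\{\dot g\ne0\}$, translated to $(0,h)$, and expand $g=\sum_{j\ge0}g_j\cos\omega_jt$ there. Since $\dot g$ vanishes at both ends, $\ddot g$ has cosine coefficients $-\omega_j^2g_j$. Since $g$ is monotone, $\int_0^h|\dot g|=2|\sum_{j\text{ odd}}g_j|$. The component thus contributes at most
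\[
\sum_{j\text{ odd}}\Big[4V|g_j|-\frac h2\Big(q+\frac{\sigma^2\omega_j^4}N\Big)g_j^2\Big]
\le\frac{8V^2}h\sum_{j\text{ odd}}\frac1{q+\sigma^2\omega_j^4/N}=h\,\mathsf F(h)
\]
to (\ref{laps}). Summing over the components gives $\cM\le\sup_h\mathsf F(h)$, and (\ref{square}) gives the reverse inequality. Finally, apply
\[
\sum_{j=1,3,5,\dots}\frac1{\omega_j^2+z^2}=\frac h{4z}\tanh\frac{zh}2
\]
with $z=e^{i\pi/4}(Nq/\sigma^2)^{1/4}$, and take imaginary parts. This yields
\[
\mathsf F(h)=\frac{V^2\sqrt N}{\sigma\sqrt q}\cdot\frac{\sinh\eta-\sin\eta}{\eta(\cosh\eta+\cos\eta)},\qquad
\eta=\frac h{\sqrt2}\Big(\frac{Nq}{\sigma^2}\Big)^{1/4}.\qedhere
\]
\end{proof}

For white acceleration and $N\ge1$ connected sensors, Theorem~\ref{main} and Proposition~\ref{opt} give the explicit law
\[
\cE(T)\sim\sqrt2\,\Gamma(7/4)\Big(\frac23\Big)^{3/4}q
\left[\frac{r_c^2N(N^2-1)}{12\sigma^2}+\frac{m_*V^2\sqrt N}{\sigma\sqrt q}\right]^{-3/4}T^{9/4}.
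\]

\begin{rem}
A rigid equilateral triangle of side $r_c$ has aperture $r_c^2/2$, whereas a line of three sensors has aperture $2r_c^2$. For every target (\ref{target}), the ratio of their optimal errors therefore tends to
\[
\left(\frac{2r_c^2+\sigma^2\cM}{r_c^2/2+\sigma^2\cM}\right)^\gamma>1 .
\]
This ratio approaches $4^\gamma$ as $V\to0$. If the triangle may instead expand at full speed, Theorem~\ref{main}(ii) shows that it is asymptotically within a factor $2^\gamma<2$ of the best motion of three sensors.
\end{rem}

\section{Conclusion}

We showed that speed-limited range sensors cannot track the planar isotropic target (\ref{target}) with bounded mean square error, and we determined how fast the optimal error grows. For formations the asymptotic constant is exact, and it depends on the network through the sum of an aperture term and a maneuver term. The maneuver term was evaluated exactly for white acceleration, and within a factor $\pi^2/8$ otherwise. For free networks, the exact constant and the optimal order for two sensors remain open. Anisotropic disturbances, finite sensing ranges and optimal designs under acceleration limits are left for future work.

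\end{document}
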